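\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\con}{cong}

\title{A Semidefinite Description of the SINR Throughput Region under Uniform Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how well the throughput region of a wireless network in the SINR model
is determined by second moments, that is, by how often pairs of links transmit
together. For $n$ links with uniform power in any metric space, we show that a
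semidefinite program of order $n+1$ describes the region up to a factor that
depends only on the path-loss exponent. A constant-factor description by linear
inequalities in the rates can require $2^{\Omega(n)}$ of them. The proof has
two further consequences for uniform power: (i) a constant fraction of any
sustainable rate vector is served by cycling through $O(\log n)$ centrally
computed phases of independent random access, and (ii) the packets that arrive
independently during $\theta$ slots at load $\gamma$ can be scheduled in
$O(\gamma\theta+\log^2 n)$ slots in expectation.
\end{abstract}

\maketitle

\section{Introduction}
We consider the question of which packet arrival rates a wireless network can
sustain. The network consists of links that share a channel, and a transmission
succeeds if its signal to interference and noise ratio (SINR) is high enough.
By a theorem of Tassiulas and Ephremides \cite{TE92}, the sustainable rates are
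the averages of sets of links that can succeed together. This \emph{throughput
region} may have exponentially many extreme points, so algorithms are analyzed
through simpler substitutes for it.

\'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} use two quantities per link:
the expected interference that it causes to longer links, and the expected
interference that it receives from them. Both are linear in the rates, and so
they concentrate on a random batch of packets. An algorithm that schedules one
batch after another is thereby shown to sustain an $\Omega(1/\log^2 n)$
fraction of the region. The analysis has to look inside the subroutine that
schedules a batch. To use only its approximation ratio, one would need to know
the optimal schedule length of a random batch.

Taking expectations in this way discards something. The SINR condition
restricts the interference at a link only \emph{in the slots where that link is
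active}. This restriction is not linear in the rates, but it is linear in the
frequencies with which pairs of links are active together. These frequencies
form a positive semidefinite matrix. Our question is whether that is all one
needs to know. Given a matrix with these properties, is there a schedule that
delivers a constant fraction of the rates on its diagonal?

For conflict graphs, the corresponding relaxation is the theta body
\cite{GLS}, which can be off by a nearly linear factor \cite{Feige}. We show
that in the SINR model with uniform power the answer is yes, in every metric
space. The schedule has a simple form. A convex quadratic program assigns each
link a window of time, and within its window the link transmits at random,
independently of the others. This structure also bounds the optimal schedule
length of a random batch. Hence, for uniform power, the batching algorithm of
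\cite{AHM} can use any approximation algorithm as a black box.

Section \ref{sec:model} fixes the model, and Section \ref{sec:results} states
the theorems and compares them with earlier work. Section \ref{sec:main}
contains the rounding algorithm and its analysis. Random batches and lower
bounds are treated in Section \ref{sec:ext}.

\section{Model and Preliminaries}
\label{sec:model}
\subsubsection*{The SINR Model}
Let $L$ be a set of $n\ge2$ links in a metric space with distance $d$. Link $x$
has sender $s_x$, receiver $r_x$ and length $\ell_x=d(s_x,r_x)>0$. Throughout
the paper all senders use the same power $P$. The path-loss exponent is
$\alpha>0$, the threshold is $\beta\ge1$, and the noise is $N\ge0$. When the
links of a set $S$ transmit, $y\in S$ \emph{succeeds} if
\[
 P/\ell_y^\alpha\ \ge\
 \beta\Big(N+\sum_{x\in S\setminus\{y\}}P/d(s_x,r_y)^\alpha\Big)\ ,
\]
and $S$ is \emph{feasible} if all its links succeed. We assume that
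$P>\beta N\ell_y^\alpha$ for all $y$, and define the \emph{radius}
$\rho_y\ge\ell_y$ by
$\rho_y^\alpha=\beta\ell_y^\alpha/(1-\beta N\ell_y^\alpha/P)$. Success then
means that $\sum_{x\in S\setminus\{y\}}(\rho_y/d(s_x,r_y))^\alpha\le1$.

\begin{defn}
The \textbf{affectance} \cite{KV10} of $x$ on $y\ne x$ is
$a_x(y)=\min\{1,(\rho_y/d(s_x,r_y))^\alpha\}$, and $a_y(y)=0$. The
\textbf{congestion} of a vector $w\in\mathbb{R}_{\ge0}^L$ is
\[
 \con(w)=\max_{y\in\supp w}\Big(w_y+\sum_{x\in L}w_xa_x(y)\Big)\ ,
 \qquad \con(0)=0\ .
\]
\end{defn}
If $y\in S$ succeeds then $\sum_{x\in S}a_x(y)\le1$, and if this sum is less
than $1$ then $y$ succeeds. Logarithms are to base $2$, vectors are compared
coordinatewise, and hidden constants depend only on $\alpha$.

\subsubsection*{Throughput and Stability}
The \emph{throughput region} $\Lambda$ is the convex hull of the indicator
vectors of the feasible sets. Subsets of feasible sets are feasible, so
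$\Lambda$ is closed downwards in $\mathbb{R}_{\ge0}^L$. Under arrival rates
$m$, link $x$ receives a packet in each slot with probability $m_x$,
independently over links and slots. The network is \emph{stable} if the
expected queue lengths stay bounded. An algorithm is
\emph{$\gamma$-efficient} if it keeps the network stable for all
$m\in\gamma\Lambda$.

The algorithm \alg{General}$(\theta,\calA)$ of \cite{AHM} cuts time into
periods of $\theta$ slots. The packets that arrive in a period form a
\emph{batch}, which the subroutine $\calA$ partitions into feasible sets, each
with at most one packet per link. These sets are transmitted in first-in,
first-out order. We write $\chi$ for the least possible number of sets for a
batch.

A \emph{random access scheme with $J$ phases} specifies a transmission
probability for each link and each phase. The slots cycle through the phases,
and all transmission decisions are independent. The \emph{service rate} of a
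link is the probability that it transmits and succeeds when all links have
packets, averaged over the phases. The successful links of a slot form a
feasible set, so the vector of service rates lies in $\Lambda$.

We use two standard facts. First, a sum $Z$ of independent $[0,1]$-valued
variables satisfies \cite[Thm.~1.1]{DP}
\begin{equation}\label{eq:chernoff}
 \Pro(Z\ge t)\le2^{-t}\qquad\text{for } t\ge6\,\Ex(Z)\ .
\end{equation}
Second, suppose that $Q_0=0$ and $Q_{i+1}\le\max\{Q_i-S_i,0\}+A_i$, where the
pairs $(S_i,A_i)$ are i.i.d., nonnegative and of finite variance. If
$\Ex(A_i)<\Ex(S_i)$, then $\Ex(Q_i)$ is bounded \cite{Asmussen}.

\subsubsection*{Second Moments}
\begin{defn}\label{def:theta}
The \textbf{second moment region} $\Theta$ consists of all $m\in\mathbb{R}^L$
for which there are a unit vector $v_0$ and vectors $v_x$, $x\in L$, such that
for all $x,y\in L$,
\[
 \ip{v_0}{v_y}=\|v_y\|^2=m_y\ ,\qquad \ip{v_x}{v_y}\ge0\ ,\qquad
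 \sum_{z\in L}a_z(y)\ip{v_z}{v_y}\le m_y\ .
\]
\end{defn}
These are $O(n^2)$ linear constraints on a positive semidefinite matrix of
order $n+1$. We have $\Lambda\subseteq\Theta$. Indeed, each $m\in\Lambda$ is
the mean of the indicator vector of a random feasible set $S$. Take the random
variables $v_0=1$ and $v_x=\mathbf{1}[x\in S]$, with the inner product
$\Ex(vv')$.

\section{Results and related work}
\label{sec:results}
The first three theorems hold for uniform power in an arbitrary metric space.

\begin{theorem}\label{th:sdp}
There is a constant $C_\alpha$, depending only on $\alpha$, such that
$\Lambda\subseteq\Theta\subseteq C_\alpha\Lambda$.
\end{theorem}

\begin{theorem}\label{th:aloha}
For each $m\in\Theta$ there is a random access scheme with $O(\log n)$ phases
whose service rates are at least $m/C_\alpha$. It keeps the network stable
under all arrival rates that are at most $m/(2C_\alpha)$.
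\end{theorem}

The scheme is computed centrally from $m$ and the distances. Running it takes a
common clock and acknowledgments, but no carrier sensing.

\begin{theorem}\label{th:batch}
For arrival rates in $\gamma\Lambda$, the batch of $\theta$ slots satisfies
$\Ex(\chi)=O(\gamma\theta+\log^2n)$. Consequently, suppose that on every batch
the schedule of $\calA$ has expected length at most $\psi\chi$ and finite
variance. Then \alg{General}$(\theta,\calA)$ is $\Omega(1/\psi)$-efficient for
a period $\theta=O(\psi\log^2n)$.
\end{theorem}

No such bound holds for arbitrary conflict graphs. In a complete multipartite
graph with $\sqrt n$ parts of size $\sqrt n$, the rates $1/\sqrt n$ lie in the
throughput region, yet the arrivals of a single slot have
$\Ex(\chi)=\Omega(\sqrt n)$.

The last theorem puts the first two in perspective.

\begin{theorem}\label{th:lower}
For all $\alpha>0$ and $\beta\ge1$, the following hold on the real line with
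uniform power and $N=0$.
\begin{enumerate}
\item[(a)] For integers $k\ge2$ and $h\ge8$ there is a network of at most
$2k^kh$ links with this property. If a polyhedron $\Pi\subseteq\mathbb{R}^L$ is
defined by at most $2^{kh}$ inequalities and
$\Lambda\subseteq\Pi\subseteq t\Lambda$, then $t\ge k/26$.
\item[(b)] For $n=2^k-1$ there are a network and an $m\in\Lambda$ such that,
for $0<\gamma\le1$, each random access scheme with service rates at least
$\gamma m$ has $\Omega(\log n/\log(2/\gamma))$ phases.
\end{enumerate}
\end{theorem}

With $k$ fixed, part (a) shows that a constant factor can require
$2^{\Omega(n)}$ inequalities. It does not cover linear programs with auxiliary
variables. Part (b) shows that the number of phases in Thm.~\ref{th:aloha} is
optimal.

The closest earlier works bound $\Lambda$ by inequalities that are linear in
the rates. They build on the affectance bounds of Kesselheim and V\"ocking
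\cite{KV10}. This leads to a loss of $O(\log^2n)$ in the stability results of
\cite{AHM} and of Kesselheim \cite{Kes12}, and in the linear program of Hoefer,
Kesselheim and V\"ocking \cite{HKV}. For powers $\ell^{p\alpha}$ with
$0<p\le1$, one logarithm was removed in \cite{HHMW}, and for linear power the
loss is constant \cite{FKV,HM12,AHM2}. For uniform power, Halld\'orsson and
Mitra \cite{HM11} showed that the logarithm in the affectance bound is
necessary. The error of one particular linear test for equal-power stations was
recently determined by Ganesan \cite{Gan}. The protocols of \cite{AHM,Kes12}
cover more power assignments than our results do, and they are distributed.

By Thm.~\ref{th:sdp}, maximizing a linear function over $\Theta$ estimates the
weighted capacity within a constant factor. The best published ratios that we
know for uniform power are logarithmic, either in $n$ or in the ratio $\Delta$
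of the extreme link lengths (see \cite{HT15}). The conflict graphs of
Halld\'orsson and Tonoyan \cite{HT15} lose only $O(\log^*\Delta)$, but they
need power control and a doubling metric.

Several ingredients come from elsewhere. Definition \ref{def:theta} follows the
theta body \cite{GLS} and the matrix relaxations of Lov\'asz and Schrijver
\cite{LS}. The four-point inequality behind Lemma \ref{lem:geom} is a known
tool for quasi-metric kernels in potential theory \cite{FNV}. Lemma
\ref{lem:trim} is a weighted form of the anti-feasibility argument of
\cite{HM11}, and our lower bound networks resemble an example there. Random
access under bounded congestion appears in \cite{FKV,AHM2}. What is new is the
assignment of windows and its analysis. We do not know whether
Thm.~\ref{th:sdp} extends to all length-monotone, sub-linear power assignments.

\section{Main Algorithm}
\label{sec:main}
Fix $m\in\Theta$ and vectors as in Definition \ref{def:theta}, and set
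\[
 \delta=4^\alpha\ ,\qquad \lambda=2^{-10}\delta^{-3}\ ,\qquad U=1/\log n\ .
\]
We work with a smoothed affectance. For all links $x$ and $y$, possibly equal,
let
\[
 D(x,y)=d(s_x,s_y)+\rho_x+\rho_y\ ,\qquad
 \sigma(x,y)=\frac12\Big(\frac{\rho_y}{D(x,y)}\Big)^\alpha .
\]
The function $D$ is positive and symmetric, and it obeys the triangle
inequality. Since $D(x,y)\ge\max\{\rho_y,d(s_x,r_y)\}$, we have
$\sigma(x,y)\le a_x(y)/2$ for $x\ne y$. Also $\sigma(y,y)=2^{-\alpha-1}$. Hence
\begin{equation}\label{eq:sdp}
 \sum_{x\in L}\sigma(x,y)\ip{v_x}{v_y}\le m_y\qquad\text{for all } y\ .
\end{equation}
The \emph{profile} of $y$ is the vector $\sigma_y=\sigma(\cdot,y)$. The
\emph{load} of a vector $w\ge0$ at $y$ is $V_w(y)=\sum_xw_x\sigma(x,y)$. We call
$w$ \emph{$B$-light} if $V_w(y)\le B$ for all $y\in\supp w$.

Let $\phi(v)=2\ip{v_0}{v}-\|v\|^2=1-\|v_0-v\|^2$. For a positive vector
$f\in\mathbb{R}^L$, define
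\[
 \Gamma(f)=\max_{0\le\xi\le\lambda f}\ \phi\Big(\sum_x\xi_xv_x\Big)\ ,\qquad
 H(f)=\Gamma(f)+U\log\sum_xf_x\ .
\]
We call $H(f)$ the \emph{height} of $f$. Clearly $0\le\Gamma\le1$. Both
$\Gamma$ and $H$ are nondecreasing, and they are concave because $\phi$ is. The
rounding procedure is listed as \alg{Windows}.

\begin{algorithm}
\caption{Windows}
\begin{algorithmic}[1]
\STATE For each link $y$, let $b_y=H(\sigma_y)$,
 $u_y=H(2\sigma_y)-H(\sigma_y)$ and $W_y=[b_y,\,b_y+u_y/2]$.
\STATE The \emph{phases} are the multiples of $U/2$ in $[-\alpha-1,2]$. Let $J$
 be their number, and let $J_y$ be the number of them in the \emph{window}
 $W_y$.
\STATE For each phase $j$, set $w^j_y=m_y/J_y$ if $j\in W_y$, and $w^j_y=0$
 otherwise.
\STATE Each link $y$ keeps the $\lceil J_y/2\rceil$ phases $j\in W_y$ in which
 $V_{w^j}(y)$ is smallest.
\STATE Output $\eta^j_y=Jm_y/\lceil J_y/2\rceil$ if $y$ keeps $j$, and
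 $\eta^j_y=0$ otherwise.
\end{algorithmic}
\end{algorithm}

Informally, $\Gamma(t\sigma_y)$ measures the fraction of time in which $y$
would be disturbed if it were $t$ times as sensitive. A link first waits out
the time in which it is heavily disturbed. Its window then matches the time in
which the interference is close to its threshold. The logarithmic term in $H$
keeps the windows from being too short.

To be precise, $u_y\ge U$, and so $J_y\ge\lfloor u_y/U\rfloor\ge u_y/(2U)$.
Since $2^{-\alpha-1}\le\sum_x\sigma(x,y)\le n/2$, all windows lie in
$[-\alpha-1,2]$. Moreover $J\le(2\alpha+7)\log n$, and the $J$ output vectors
have average $m$. Finally,
\begin{equation}\label{eq:slope}
 H(t\sigma_y)\le b_y+tu_y\qquad\text{for all } t>0\ ,
\end{equation}
by monotonicity for $t\le2$ and by concavity for $t\ge2$. Our goal is to show
that each $\eta^j$ has constant congestion.

\subsection{The geometry of profiles}
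We first check that it suffices to bound loads.

\begin{lemma}\label{lem:soft}
If $w$ is $B$-light, then $\con(w)\le6^{\alpha+1}B$.
\end{lemma}
\begin{proof}
Let $y\in\supp w$. The diagonal term of $V_w(y)$ gives $w_y\le2^{\alpha+1}B$.
Call $x\in\supp w$ \emph{large} if $\rho_x>d(s_x,s_y)+\rho_y$. If $x$ is not
large, then
\[
 D(x,y)\le2(d(s_x,s_y)+\rho_y)\le6\max\{d(s_x,r_y),\rho_y\}\ ,
\]
so $a_x(y)\le2\cdot6^\alpha\sigma(x,y)$. Such links contribute at most
$2\cdot6^\alpha B$. If there are large links, let $z$ be one of maximum radius.
Each large $x$ has $D(x,z)\le2(\rho_x+\rho_z)\le4\rho_z$. As $V_w(z)\le B$, the
large links have total weight at most $2\cdot4^\alpha B$. The lemma follows by
adding the three bounds.
\end{proof}

Next we compare profiles with that of a reference link $q$. Given $q$, write
$\tau(x,y)=\sigma(x,y)/\sigma(x,q)$.

\begin{lemma}\label{lem:geom}
For all links $q,x,y,z$:
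\begin{enumerate}
\item[(a)] $\tau(z,x)\tau(z,y)\le
 \delta\big(\tau(y,x)\tau(z,y)+\tau(x,y)\tau(z,x)\big)$.
\item[(b)] $\tau(x,z)\tau(z,y)\le\delta\,\tau(x,y)\big(\tau(x,z)+\tau(y,z)\big)$.
\item[(c)] Each nonempty $S\subseteq L$ contains a link $x'$ such that
 $\tau(x,y')\le\delta\,\tau(x',y')$ for all $y'\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the quadrilateral $x,y,z,q$ we have
\[
 D(x,z)D(y,q)\le4\max\{D(x,y)D(z,q),\ D(y,z)D(x,q)\}\ .
\]
Indeed, by symmetry we may assume that $D(x,y)$ is the shortest of the four
sides, and then $D(x,z)\le2D(y,z)$ and $D(y,q)\le2D(x,q)$. For the symmetric
function $K(x,y)=(D(x,q)D(y,q)/D(x,y))^\alpha$, this inequality reads
\begin{equation}\label{eq:quasi}
 \min\{K(x,y),K(y,z)\}\le\delta K(x,z)\ .
\end{equation}
Now $\tau(x,y)=K(x,y)\omega_y$, where
$\omega_y=(\rho_y/(\rho_qD(y,q)))^\alpha$. By Eqn.~\ref{eq:quasi}, one of
$K(z,x)$ and $K(z,y)$ is at most $\delta K(x,y)$, so
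\[
 K(z,x)K(z,y)\le\delta K(x,y)\big(K(z,x)+K(z,y)\big)\ .
\]
Multiplying by $\omega_x\omega_y$ gives (a), and multiplying by
$\omega_z\omega_y$ gives (b). For (c), let $x'$ maximize $K(x,\cdot)$ over $S$.
Then $K(x,y')=\min\{K(x',x),K(x,y')\}\le\delta K(x',y')$.
\end{proof}

For a nonempty set $S$, let $\kappa_q(S)>0$ be the least $t$ such that some
convex combination of the profiles $\sigma_y$, $y\in S$, is at most
$t\sigma_q$. A small value means that $q$ is more sensitive than the links of
$S$ are on average. Enlarging $S$ can only decrease $\kappa_q(S)$. Composing
convex combinations gives
\begin{equation}\label{eq:trans}
 \kappa_q(S')\le\kappa_q(S)\cdot\max_{z\in S}\kappa_z(S')\ ,
\end{equation}
and since $H$ is concave and nondecreasing,
\begin{equation}\label{eq:jensen}
 H(2\kappa_q(S)\,\sigma_q)\ge\min_{y\in S}H(2\sigma_y)\ .
\end{equation}

For a vector $w\ge0$ and a reference link $q$, put
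\[
 p_x=w_x\sigma(x,q)\ ,\qquad p(S)=\sum_{x\in S}p_x\ ,\qquad
 \calE(S)=\sum_{x,y\in S}p_xp_y\tau(x,y)\ .
\]
Note that $p(L)=V_w(q)$ and $\sum_xp_x\tau(x,y)=V_w(y)$. In particular,
$\calE(\supp w)\le B\,V_w(q)$ if $w$ is $B$-light.

\begin{lemma}\label{lem:trim}
Each nonempty $S\subseteq\supp w$ has a subset $S'$ with $p(S')\ge p(S)/2$ and
\[
 \sum_{y\in S'}p_y\tau(x,y)\le2\delta\,\calE(S)/p(S)
 \qquad\text{for all } x\in L\ .
\]
Hence $\kappa_q(S)\le4\delta\,\calE(S)/p(S)^2$. If $w\ne0$ is $B$-light, then
$V_w(q)\le4\delta B/\kappa_q(\supp w)$.
\end{lemma}
\begin{proof}
Let $S'$ consist of the $x\in S$ with
$\sum_{y\in S}p_y\tau(x,y)\le2\calE(S)/p(S)$. Markov's inequality gives
$p(S')\ge p(S)/2$. Lemma \ref{lem:geom}(c), applied to $S'$, extends the bound
to all $x\in L$ at the cost of a factor $\delta$. The bound on $\kappa_q(S)$
follows by using the coefficients $p_y/p(S')$, $y\in S'$. The last statement is
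the case $S=\supp w$.
\end{proof}

\subsection{Interference raises the height}
The next lemma is the only place where Eqn.~\ref{eq:sdp} is used. Suppose that
a light vector puts a large load on $q$. If its links hardly affect each other,
then $q$ is much more sensitive than they are. If they do affect each other,
then they must take turns, and the time that this takes shows up in the height.

\begin{lemma}\label{lem:core}
Let $B>0$, let $w\le m$ be $B$-light, and let $V_w(q)\ge B$. Then
$\kappa_q(\supp w)\le1/2$, or
\[
 H(16\delta\,\sigma_q)\ge\min_{z\in\supp w}H(2\sigma_z)+\lambda B/16\ .
\]
\end{lemma}
\begin{proof}
After scaling $w$ down, we may assume that $V_w(q)=B$. Lemma \ref{lem:trim},
applied to $\supp w$, gives a set $S$ with $B/2\le p(S)\le B$ and
$\sum_{y\in S}p_y\tau(x,y)\le2\delta B$ for all $x\in L$. If
$\calE(S)\le B^2/(32\delta)$, the same lemma gives $\kappa_q(S)\le1/2$, and we
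are done. So assume that $\calE(S)>B^2/(32\delta)$.

Draw $z\in S$ with probability $p_z/p(S)$. Then
\begin{equation}\label{eq:marg}
 \Ex\,\tau(x,z)\le4\delta\quad(x\in L)\ ,\qquad
 \Ex\,\tau(z,y)\le V_w(y)/p(S)\le2\quad(y\in S)\ .
\end{equation}
Let $o_z=\sum_x\xi^z_xv_x$ attain the maximum in $\Gamma(2\sigma_z)$. Thus
$0\le\xi^z_x\le2\lambda\tau(x,z)\sigma(x,q)$. We improve $o_z$ by a step in the
direction
\[
 e_z=\sum_{y\in S}\tau(z,y)\,\tilde v_y\ ,\qquad\text{where}\quad
 \tilde v_y=\frac{w_y}{m_y}\,\sigma(y,q)\,v_y\ .
\]
For $x\in L$ and $y\in S$, write $G_{xy}=\sigma(x,q)\ip{v_x}{\tilde v_y}\ge0$.
As $w\le m$, we have $0\le\ip{\tilde v_x}{\tilde v_y}\le G_{xy}$ for
$x,y\in S$. Multiplying Eqn.~\ref{eq:sdp} by $p_y/m_y$ and summing over
$y\in S$ gives
\begin{equation}\label{eq:G}
 \sum_{x\in L,\,y\in S}\tau(x,y)G_{xy}\le p(S)\le B\ .
\end{equation}

We need three estimates. Since $\ip{v_0}{\tilde v_y}=p_y$, the first is
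\[
 \Ex\ip{v_0}{e_z}=\calE(S)/p(S)\ge B/(32\delta)\ .
\]
The other two are
\begin{align*}
 \Ex\|e_z\|^2
 &=\sum_{x,y\in S}\ip{\tilde v_x}{\tilde v_y}\,\Ex\big(\tau(z,x)\tau(z,y)\big)
  \overset{1}{\le}4\delta\sum_{x,y\in S}\ip{\tilde v_x}{\tilde v_y}\tau(x,y)
  \overset{2}{\le}4\delta B\ ,\\
 \Ex\ip{o_z}{e_z}
 &\overset{3}{\le}2\lambda\sum_{x\in L,\,y\in S}
   G_{xy}\,\Ex\big(\tau(x,z)\tau(z,y)\big)
  \overset{4}{\le}16\lambda\delta^2\sum_{x\in L,\,y\in S}G_{xy}\tau(x,y)
  \overset{5}{\le}\frac{B}{64\delta}\ .
\end{align*}
The marked steps use:
\begin{enumerate}
\item Lemma \ref{lem:geom}(a), the second bound in Eqn.~\ref{eq:marg}, and
 symmetry in $x$ and $y$.
\item Eqn.~\ref{eq:G}.
\item The bound on $\xi^z_x$, and the nonnegativity of the inner products.
\item Lemma \ref{lem:geom}(b) and the first bound in Eqn.~\ref{eq:marg}.
\item Eqn.~\ref{eq:G} and the choice of $\lambda$.
\end{enumerate}
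With $\varepsilon=4\delta\lambda=2^{-8}\delta^{-2}$, we obtain
\begin{align*}
 \Ex\,\phi(o_z+\varepsilon e_z)-\Ex\,\phi(o_z)
 &=2\varepsilon\,\Ex\ip{v_0-o_z}{e_z}-\varepsilon^2\,\Ex\|e_z\|^2\\
 &\ge\frac{\varepsilon B}{32\delta}-4\delta\varepsilon^2B=\frac{\lambda B}{16}\ .
\end{align*}
The mean vector $\Ex(o_z+\varepsilon e_z)$ is a nonnegative combination of the
$v_x$. By Eqn.~\ref{eq:marg}, the coefficient of $v_x$ is at most
$(8\delta\lambda+2\varepsilon)\sigma(x,q)=16\delta\lambda\,\sigma(x,q)$. Since
$\phi$ is concave,
\[
 \Gamma(16\delta\,\sigma_q)\ge\Ex\,\Gamma(2\sigma_z)+\lambda B/16\ .
\]
Eqn.~\ref{eq:marg} also gives $\Ex(2\sigma_z)\le16\delta\,\sigma_q$. By
Jensen's inequality for the logarithm, the last display therefore holds with
$H$ in place of $\Gamma$.
\end{proof}

Among links of similar height, the second alternative cannot occur when $B$ is
large. This limits their total load. We write $m|Y$ for the vector that equals
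$m$ on $Y$ and is zero elsewhere.

\begin{lemma}\label{lem:density}
Let $Y$ be a nonempty set of links whose intervals $[b_y,b_y+u_y]$ all lie in
one interval of length $R$. Then $V_{m|Y}(q)\le C_1R/\kappa_q(Y)$ for every
link $q$, where $C_1=2304\,\delta^2/\lambda$.
\end{lemma}
\begin{proof}
Let $B=288\,\delta R/\lambda$. We split $m|Y$ into layers. While the remainder
$m'$ is nonzero, let the next layer $w$ maximize
\[
 \sum_y2B\rho_y^{-\alpha}w_y-\frac12\sum_{x,y}w_xw_yD(x,y)^{-\alpha}
\]
over the box $0\le w\le m'$, and subtract it from $m'$. The partial derivative
in $w_y$ is $2\rho_y^{-\alpha}(B-V_w(y))$. So at a maximum, $w$ is nonzero and
$B$-light, and $V_w(y)\ge B$ whenever $w_y<m'_y$. Each layer but the last thus
has total weight at least $B$, and the process ends. Let
$w^{(1)},w^{(2)},\dots$ be the layers and $S_1,S_2,\dots\subseteq Y$ their
supports.

Each $z\in S_{i+1}$ has $V_{w^{(i)}}(z)\ge B$. By Eqn.~\ref{eq:slope},
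\[
 H(16\delta\,\sigma_z)-\min_{y\in S_i}H(2\sigma_y)\le(16\delta+1)R
 <18\delta R=\lambda B/16\ .
\]
Lemma \ref{lem:core}, with reference link $z$, therefore gives
$\kappa_z(S_i)\le1/2$. By Eqn.~\ref{eq:trans},
$\kappa_q(S_{i+1})\ge2\kappa_q(S_i)$, and hence
$\kappa_q(S_i)\ge2^{i-1}\kappa_q(Y)$. Lemma \ref{lem:trim} now yields
\[
 V_{m|Y}(q)=\sum_iV_{w^{(i)}}(q)\le\sum_i\frac{4\delta B}{\kappa_q(S_i)}
 \le\frac{8\delta B}{\kappa_q(Y)}\ .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:window}
For every link $q$,
\[
 \sum_{y:\ W_y\cap W_q\ne\emptyset}\frac{m_y\,\sigma(y,q)}{\max\{u_y,u_q\}}
 \le64\,C_1\ .
\]
\end{lemma}
\begin{proof}
Group the links in the sum by window length. Let $Y_0$ contain those with
$u_y<2u_q$, and for $i\ge1$ let $Y_i$ contain those with
$2^iu_q\le u_y<2^{i+1}u_q$. Fix a nonempty $Y_i$ and put
$\kappa=\kappa_q(Y_i)$.

Since $W_y$ meets $W_q$, each $y\in Y_i$ has
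$H(2\sigma_y)=b_y+u_y\ge b_q+u_y/2$. If $i=0$, Eqn.~\ref{eq:jensen} gives
$H(2\kappa\sigma_q)>H(\sigma_q)$, so $\kappa>1/2$. If $i\ge1$,
Eqns.~\ref{eq:jensen} and \ref{eq:slope} give
\[
 b_q+2^{i-1}u_q\le H(2\kappa\sigma_q)\le b_q+2\kappa u_q\ .
\]
In both cases $\kappa\ge2^{i-2}$.

The intervals $[b_y,b_y+u_y]$, $y\in Y_i$, meet $W_q$ and have length less than
$2^{i+1}u_q$. So Lemma \ref{lem:density} applies with $R=2^{i+3}u_q$, and
$V_{m|Y_i}(q)\le32\,C_1u_q$. The links of $Y_i$ thus contribute at most
$32\,C_12^{-i}$ to the sum.
\end{proof}

\subsection{Implementation by random access}
\begin{lemma}\label{lem:output}
Each output vector $\eta^j$ of \alg{Windows} has congestion at most a constant
$C_2$ that depends only on $\alpha$.
\end{lemma}
\begin{proof}
Two windows $W_y$ and $W_q$ share at most $\min\{J_y,J_q\}$ phases. By Lemma
\ref{lem:window} and the bound $J_y\ge u_y/(2U)$,
\[
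 \frac1{J_q}\sum_{j\in W_q}V_{w^j}(q)
 \le\sum_{y:\ W_y\cap W_q\ne\emptyset}\frac{m_y\,\sigma(y,q)}{\max\{J_y,J_q\}}
 \le128\,C_1U\ .
\]
In a phase that $q$ keeps, $V_{w^j}(q)$ is at most twice this average. Since
$\eta^j\le2Jw^j$, the vector $\eta^j$ is $(512\,C_1JU)$-light. As
$JU\le2\alpha+7$, Lemma \ref{lem:soft} completes the proof.
\end{proof}

\begin{proof}[Proof of Thms.~\ref{th:sdp} and \ref{th:aloha}]
In phase $j$, let link $y$ transmit with probability $\eta^j_y/(2C_2)\le1/2$.
Given that $y$ transmits, the expected affectance on it is at most $1/2$. By
Markov's inequality, it succeeds with probability at least $1/2$. The vectors
$\eta^j$ have average $m$, so the service rates are at least $m/C_\alpha$, where
$C_\alpha=4C_2$. In particular $m/C_\alpha\in\Lambda$, which proves
Thm.~\ref{th:sdp}.

For stability, let all links toss their coins in every slot, and let those with
empty queues stay silent. Silence only reduces interference. So a link with a
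packet succeeds whenever it would have succeeded with all queues nonempty. The
numbers of such opportunities in successive cycles of $J$ slots are i.i.d., and
their mean is at least twice the mean number of arrivals. The queueing fact of
Section \ref{sec:model} now applies to each link with a positive arrival rate.
\end{proof}

\section{Extensions and lower bounds}
\label{sec:ext}
\subsection{Implications for batch scheduling}
The next lemma is a case of a coloring theorem of Bang-Jensen and Halld\'orsson
\cite{BH} (see also \cite{Alon}). We include the short proof.

\begin{lemma}\label{lem:color}
If each link $x$ has $X_x$ packets, then $2\con(X)+1$ slots suffice to schedule
them all.
\end{lemma}
\begin{proof}
Let $A=\con(X)$. We may assume that there are at least two packets. For
distinct packets $i$ and $i'$, on links $x$ and $y$, set $M_{ii'}=a_x(y)$ if
$x\ne y$ and $M_{ii'}=1$ if $x=y$. Set $M_{ii}=0$. The matrix $M$ is
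irreducible and has column sums at most $A$. By the Perron--Frobenius theorem,
there is a positive vector $g$ with $Mg\le Ag$.

Split the packets into $k=\lfloor2A\rfloor+1$ classes so as to minimize the sum
of $M_{ii'}g_{i'}$ over ordered pairs in the same class. For each $i$, we have
$\sum_{i'}(M_{i'i}g_i+M_{ii'}g_{i'})\le2Ag_i$. At most a $1/k$ fraction of this
sum comes from the class of $i$, since otherwise $i$ could be moved. So the
entries $M_{i'i}$ with $i'$ in that class add up to at most $2A/k<1$. Each
class is therefore feasible and has at most one packet per link.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:batch}]
Let the arrival rates be $\gamma m$, with $m\in\Lambda\subseteq\Theta$, and let
$\eta^j$ be the output of \alg{Windows} for $m$. Give each packet of link $x$ an
independent label $j$, chosen with probability proportional to $\eta^j_x$. Let
$X^j$ count the packets with label $j$, so that
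$\Ex(X^j)=\gamma\theta\eta^j/J$.

For $y\in\supp\eta^j$, the quantity $X^j_y+\sum_xX^j_xa_x(y)$ is a sum of
independent $[0,1]$-valued variables, one for each link and slot. By Lemma
\ref{lem:output}, its mean is at most $\mu=C_2\gamma\theta/J$.
Eqn.~\ref{eq:chernoff} and a union bound give
$\Pro(\con(X^j)\ge6\mu+\log n+t)\le2^{-t}$ for $t\ge0$. Hence
$\Ex(\con(X^j))\le6\mu+\log n+2$. We schedule each label separately by Lemma
\ref{lem:color}, and get
\[
 \Ex(\chi)\le12\,C_2\gamma\theta+J(2\log n+5)=O(\gamma\theta+\log^2n)\ .
\]
Now let $\gamma=1/(48\,C_2\psi)$ and $\theta=\lceil4\psi J(2\log n+5)\rceil$.
The schedule lengths that $\calA$ produces in successive periods are i.i.d.,
with mean at most $\theta/2$ and finite variance. Each period transmits up to
$\theta$ of the waiting sets. By the queueing fact, the expected number of
waiting sets is bounded, and so are the expected queue lengths.
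\end{proof}

\subsection{Lower bounds}
Given positive integers $t_1,\dots,t_n$, place link $i$ on the line with
\[
 r_i=T^i\ ,\qquad \ell_i=T^i\big(\beta(t_i+\tfrac12)\big)^{-1/\alpha}\ ,\qquad
 s_i=r_i+\ell_i\ .
\]
As $T\to\infty$, the ratio $(\rho_i/d(s_{i'},r_i))^\alpha$ tends to
$1/(t_i+\frac12)$ if $i'<i$, and to $0$ if $i'>i$. So for large $T$, link $i$
succeeds exactly when at most $t_i$ earlier links transmit. We divide the links
into consecutive blocks $L_1,\dots,L_k$, of sizes $n_1>\dots>n_k$, and give each
link of $L_i$ the tolerance $n_i$. Each block is then feasible.

\begin{proof}[Proof of Thm.~\ref{th:lower}(a)]
Let $n_i=k^{k-i+1}h$ for $1\le i\le k+1$. Form a random set $X$ by including
each link independently with probability $2/k$.

Consider an inequality $c\cdot m\le c_0$ of $\Pi$. As $\Lambda$ is closed
downwards, it remains valid for $\Lambda$ when its negative coefficients are
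replaced by zero. On nonnegative vectors this only strengthens it. If $c_0=0$,
the new inequality is trivial, so assume that $c\ge0$ and $c_0=1$. Any $kh$
links form a feasible set. So the $kh$ largest coefficients add up to at most
$1$, and each of the others is at most $1/(kh)$. Since the blocks are feasible,
all coefficients add up to at most $k$. Applying Eqn.~\ref{eq:chernoff} to the
small coefficients, multiplied by $kh$, gives
$\Pro(c\cdot\mathbf{1}_X>13)\le2^{-12kh}$.

By the lower tail Chernoff bound,
$\Pro(|X\cap L_i|<n_{i+1})\le e^{-n_{i+1}/4}$. These probabilities add up to
less than $1/2$. Hence there is a set $X$ such that $\mathbf{1}_X/13\in\Pi$ and
$|X\cap L_i|\ge n_{i+1}$ for all $i\le k$.

Pick $n_{i+1}$ links of $X\cap L_i$ and give each of them weight $1/n_{i+1}$.
Give all other links weight zero. Suppose that the last link of a feasible set
lies in $L_i$. The set then has weight at most $1$ in $L_i$. In earlier blocks
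it has at most $n_i$ links, each of weight at most $1/n_i$. So each point of
$t\Lambda$ has weight at most $2t$, while $\mathbf{1}_X/13$ has weight $k/13$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:lower}(b)]
Let $n_i=2^{k-i}$, and let $m_x=1/k$ for all $x$. This is the average of the
indicator vectors of the blocks, so $m\in\Lambda$. Consider a scheme with $J$
phases, where we may assume that $J\le k$. Let $\pi_{ij}$ be the expected
fraction of $L_i$ that transmits and succeeds in phase $j$.

Fix $j$ and $0<t\le1$. We claim that at most $2\log(1/t)+3$ blocks have
$\pi_{ij}\ge t$. Let $L_i$ be the first such block. The number of its links that
transmit has mean $\mu\ge tn_i$ and variance at most $\mu$. If
$2^{i'-i}>4/t^2$, then $\mu>4n_{i'}/t$. A link of $L_{i'}$ can succeed only if
at most $n_{i'}\le\mu/2$ links of $L_i$ transmit. By Chebyshev's inequality,
$\pi_{i'j}\le4/\mu<t$, which proves the claim.

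Let $t_0=\gamma J/k\le1$. Integrating the claim over $0<t\le t_0$ gives
\[
 \sum_i\min\{\pi_{ij},t_0\}\le t_0\big(2\log(1/t_0)+6\big)\ .
\]
On the other hand, the service rates require $\sum_j\pi_{ij}\ge t_0$, and thus
$\sum_j\min\{\pi_{ij},t_0\}\ge t_0$, for every $i$. Therefore
$k/J\le2\log(k/(\gamma J))+6$, which implies $k/J=O(\log(2/\gamma))$.
\end{proof}

\end{document}
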